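# How Slow Is the Complex Remez Algorithm on Degenerate Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang observed that his complex Remez algorithm with $n$ real parameters converges linearly when the optimal error has only $n+1-d$ extreme points, $d\ge1$. We determine the worst case. We assume $C^2$ periodic data, a unique best approximation, strictly concave and independent extreme points with positive optimal weights, and a run whose weights stay positive. The number of exchanges needed for accuracy $\varepsilon$ is then of order $\log(1/\varepsilon)$ if $d=1$, and is $O(\log^{d+1}(1/\varepsilon))$ if $d\ge2$. For every $d\ge2$, the exponent $d+1$ is attained by a run on a problem with specially constructed $C^\infty$ basis functions. From suitable starting points, linear convergence fails even for the approximation of a polynomial by linear polynomials.

## 1. Introduction

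How many exchanges does the complex Remez algorithm need when the optimal error has too few extreme points?

Tang [9] introduced the algorithm for linear Chebyshev approximation with $n$ real parameters. He proved quadratic convergence under assumptions that include the presence of exactly $n+1$ extreme points. A problem with $n+1-d$ extreme points, $d\ge1$, is called *degenerate*, and $d$ is its *deficiency*. Between 60% and 70% of Tang's test problems were degenerate, and he reported linear convergence on all of them. His convergence theorem gives no rate in this case. Whether the observed rate is guaranteed does not seem to have been asked.

The answer depends on the deficiency. Section 2 states the algorithm and our assumptions, which are Tang's except for the number of extreme points. Under these assumptions, and for runs whose weights stay positive, we prove in Section 3 that convergence is never faster than linear and that $O(\log^{d+1}(1/\varepsilon))$ exchanges give accuracy $\varepsilon$. In Section 4 we improve this to $O(\log(1/\varepsilon))$ when $d=1$.

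For larger deficiency, linear convergence can fail. Section 5 gives a condition on problems with $d=2$ under which some run needs at least a constant times $\log^2(1/\varepsilon)$ exchanges. The condition holds for the approximation of $\mathrm i(1+z)$ on the unit circle by real linear polynomials, and also for an example with complex coefficients. In Section 6 we show that, with general smooth basis functions, the exponent $d+1$ is attained for every $d\ge2$. None of these slow runs involves a zero weight or a tie. Section 7 compares the results with earlier work.

## 2. Formulation

Let $f,\varphi_1,\dots,\varphi_n$ be complex-valued functions of period 1. We seek $\lambda^*\in\mathbb R^n$ minimizing the maximum norm of $E(\lambda,\cdot)=f-\sum\lambda_l\varphi_l$, and we denote the minimum by $h^*$. For $u=(t,\alpha)$ in the torus $(\mathbb R/\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)$, put
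$$c(u)=\operatorname{Re}\big(f(t)e^{-\mathrm i\alpha}\big),\qquad a(u)=\big(\operatorname{Re}(\varphi_l(t)e^{-\mathrm i\alpha})\big)_{l=1}^n .$$
A *reference* is a set $S$ of $n+1$ points such that the vectors $(1,a(u))$, $u\in S$, are linearly independent and the weights defined by
$$\sum_{u\in S}r(u)\,(1,a(u))=(1,0)\tag{1}$$
are nonnegative.

**REMEZ ALGORITHM** [9]. Choose a reference $S_0$ and repeat the following for $k=0,1,\dots$.

*Step 1.* Find $h_k,\lambda_k$ such that the *slack* $s_k(u)=h_k-c(u)+a(u)\cdot\lambda_k$ vanishes on $S_k$. Find a minimum point $v_k$ of $s_k$, and put
$$\delta_k=-s_k(v_k)=\|E(\lambda_k,\cdot)\|-h_k .$$

*Step 2.* The nonnegative solutions of (1) supported on $S_k\cup\{v_k\}$ form a segment, with the current weights $r_k$ at one end. Move to the other end, and obtain $S_{k+1}$ by exchanging $v_k$ for a point whose weight has reached zero.

A run is *regular* if all its references have strictly positive weights. This is the hypothesis of [9, Theorem 1]. Let $N(\varepsilon)$ be the least $k$ with $\delta_k\le\varepsilon$. For small $\varepsilon$, Tang's relative stopping test differs from this one only by a constant factor in $\varepsilon$. By *linear convergence* we mean $N(\varepsilon)=O(\log(1/\varepsilon))$.

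The following four assumptions are in force throughout.

*Uniqueness.* The minimizer $\lambda^*$ is unique, and $h^*>0$.

*Smoothness.* The functions $f,\varphi_1,\dots,\varphi_n$ are $C^2$.

*Concavity.* The function $|E(\lambda^*,t)|$ attains its maximum at exactly $m=n+1-d$ points $t_i^*$, where $d\ge1$, and its second derivative is negative at each of them.

*Positivity.* Put $u_i^*=(t_i^*,\arg E(\lambda^*,t_i^*))$. The vectors $(1,a(u_i^*))$ are linearly independent, and $\sum r_i^*(1,a(u_i^*))=(1,0)$ with all $r_i^*>0$.

With $d=0$, these would be the assumptions of Tang's quadratic convergence theorem.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the problem, and $X\asymp Y$ if also $Y\lesssim X$. Put
$$\sigma(u)=h^*-c(u)+a(u)\cdot\lambda^*,\quad g_k=h^*-h_k,\quad \eta_k=\min(1,\delta_k),\quad \kappa_k=\max(1,\delta_k).$$
From (1),
$$\sum_{u\in S_l}r_l(u)s_k(u)=h_k-h_l,\qquad \sum_{u\in S_l}r_l(u)\sigma(u)=g_l .\tag{2}$$
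Hence $0\le g_k\le\delta_k$, and $h_k$ increases strictly along a regular run.

Divide the torus into $m$ *cells* by assigning each point $u$ to a nearest $u_i^*$, and let $\varrho(u)$ be the distance between them. By concavity, the Hessian $\mathcal H_i$ of $\sigma$ at $u_i^*$ is positive definite. Therefore
$$\sigma\asymp\varrho^2 .\tag{3}$$
Finally, let $B_ix$ be the gradient of $u\mapsto a(u)\cdot x$ at $u_i^*$, and let
$$\mathcal U=\{x\in\mathbb R^n: a(u_i^*)\cdot x=0\text{ for all }i\}.$$
By positivity, $\dim\mathcal U=d$.

## 3. Convergence in the Degenerate Case

**THEOREM 1.** *Under the assumptions of Section 2, every regular run satisfies*
$$N(\varepsilon)\le C\log^{d+1}(1/\varepsilon)\quad(0<\varepsilon\le\tfrac12),\qquad \delta_k\ge c_0\theta^k\quad(k\ge0).$$
*The positive constants $C$ and $\theta$ depend only on the problem, while $c_0>0$ also depends on $S_0$.*

The references become nearly singular as the run proceeds, and we have no a priori bound on $\lambda_k$. We therefore classify stretches of the run by the number of points that stay in the reference throughout.

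**LEMMA 1.** *For every $k$:*

(a) $|a(u_i^*)\cdot(\lambda_k-\lambda^*)|\lesssim\delta_k$ *for all $i$, and* $g_k+|\lambda_k-\lambda^*|\lesssim\sqrt{\kappa_k\delta_k}$;

(b) $|s_k(u)|\lesssim\kappa_k(\eta_k+\varrho(u)^2)$ *for all $u$;*

(c) $\varrho(u)^2\lesssim\eta_k$ *for* $u\in S_k\cup\{v_k\}$;

(d) $|v_k-w|^2\gtrsim\eta_k$ *for* $w\in S_k$.

*Proof.* Drop the index $k$ and put $x=\lambda-\lambda^*$. Then
$$s=\sigma-g+a\cdot x\ge-\delta.$$
We have $a(t,\alpha+\pi)=-a(t,\alpha)$, and uniqueness makes the $\varphi_l$ linearly independent over $\mathbb R$. It follows that $|x|\lesssim\kappa$. The Hessian of $s$ is thus $O(\kappa)$, and Taylor's formula at $v_k$ gives (d).

Each $a(u_i^*)\cdot x$ is at least $-\delta$, and a fixed positive combination of these numbers vanishes. Hence each is $O(\delta)$. The nonnegative function $s+\delta$ is then $O(\delta)$ at $u_i^*$ and has Hessian $O(\kappa)$, so its gradient $B_ix$ there is $O(\sqrt{\kappa\delta})$.

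The expression $\sum_i(|a(u_i^*)\cdot y|+|B_iy|)$ is a norm in $y$. Indeed, if it vanishes then $|a\cdot y|\lesssim|y|\sigma$ by (3). So $\lambda^*+\tau y$ is optimal for small $\tau$, and $y=0$. This proves (a).

If $\delta\le1$, then (a) gives $s=\sigma+O(\delta+\sqrt\delta\,\varrho)$, and (b) and (c) follow from (3). If $\delta>1$, they follow from $|s|\lesssim\kappa$ and the boundedness of $\varrho$. ∎

In particular, suppose that $v_j$ and a point $w\in S_j$ lie in the same cell and both belong to $S_k$. Then
$$\eta_j\lesssim|v_j-w|^2\lesssim\eta_k .\tag{4}$$

From now on, a point that leaves the reference and later returns is counted as a new point.

**LEMMA 2.** *Let $b<l$. Let $v_{j_1},\dots,v_{j_p}$, with $b\le j_1<\dots<j_p<l$, be the points of $S_l$ that have entered since time $b$. If $\eta_{j_i}\lesssim\eta_{j_{i'}}$ for $i<i'$, then*
$$\sum_{i=1}^p r_l(v_{j_i})\eta_{j_i}\lesssim\max_{b\le j<l}\frac{h_l-h_j}{\kappa_j}.$$

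*Proof.* The slack $s_{j_i}$ vanishes at every point of $S_l$ older than $v_{j_i}$. By (2),
$$r_l(v_{j_i})\delta_{j_i}=h_l-h_{j_i}+\sum_{i'>i}r_l(v_{j_{i'}})\,s_{j_i}(v_{j_{i'}}).$$
Dividing by $\kappa_{j_i}$ and using Lemma 1(b),(c), we get
$$r_l(v_{j_i})\eta_{j_i}\le\frac{h_l-h_{j_i}}{\kappa_{j_i}}+C\sum_{i'>i}r_l(v_{j_{i'}})\eta_{j_{i'}} .$$
Downward induction on $i$ completes the proof. ∎

**LEMMA 3.** *Let $0<\varepsilon\le1$. Suppose that, in a regular run, $\delta_k\ge\varepsilon$ for $k'\le k\le k''$, and that these references share a set $K$ of $n+1-p$ points.*

(a) *If $K$ meets every cell, then $k''-k'\lesssim\log^p(2/\varepsilon)$.*

(b) *In any case, even if $K$ is empty, $k''-k'$ is bounded in terms of $\varepsilon$ and the problem.*

*Proof.* We prove (a) by induction on $p$. If $p=0$, then $k''=k'$.

For $p\ge1$, put $b_0=k'$, and let $b_{i+1}$ be the first time by which all points of $S_{b_i}\setminus K$ have left. Let $b_M$ be the last such time not exceeding $k''$. An additional point persists on each interval $[b_i,b_{i+1}-1]$, and on $[b_M,k'']$. It therefore suffices to prove that $M\lesssim\log(2/\varepsilon)$.

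Let $\bar k$ minimize $\delta_k$ on $[k',k'']$. Let $\Delta$ be the distance from $(1,0)$ to the span of the vectors $(1,a(u))$, $u\in K$. Regularity gives $\Delta>0$. For $j\in[k',k'']$, the vector $(h_j-h_{\bar k},\lambda_j-\lambda_{\bar k})$ is orthogonal to this span and has norm $O(\kappa_j)$. Hence
$$|h_j-h_{\bar k}|\lesssim\kappa_j\Delta .$$

Take $b=b_i$ and $l=b_{i+1}$, and let $V$ be the sum on the left in Lemma 2. That lemma applies by (4). By (1), the total weight of $S_l\setminus K$ is $\gtrsim\Delta$, so $\varepsilon\Delta\lesssim V$. By (2), Lemma 1(b),(c), and the choice of $\bar k$, we also have $|h_l-h_{\bar k}|\lesssim\kappa_{\bar k}V$.

Put $z_k=(h_k-h_{\bar k})/(\kappa_{\bar k}\Delta)$, which is strictly increasing in $k$. We have shown that, for some $j\in[b,l)$,
$$\varepsilon+|z_l|\lesssim\frac{\kappa_{\bar k}}{\kappa_j}(z_l-z_j),\qquad |z_j|\lesssim\frac{\kappa_j}{\kappa_{\bar k}}.\tag{5}$$
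If $l\le\bar k$, then $z_l-z_j\le|z_j|$, and (5) gives $|z_l|\lesssim1$. If $b\ge\bar k$, then $0<z_l-z_j\le z_l$. In that case (5) gives $\kappa_j\lesssim\kappa_{\bar k}$, and so $0\le z_b\le z_j\lesssim1$. Thus $|z_{b_i}|\lesssim1$ for $1\le i\le M-1$.

On the other hand, (5) implies $\varepsilon+|z_l|\lesssim z_l-z_b$. Hence
$$\int_{z_{b_i}}^{z_{b_{i+1}}}\frac{dz}{\varepsilon+|z|}\gtrsim1 .$$
Summing over $1\le i\le M-2$ gives $M\lesssim\log(2/\varepsilon)$.

The condition on $K$ was used only to verify the hypothesis of Lemma 2. Since $\varepsilon\le\eta_k\le1$, that hypothesis always holds with constant $1/\varepsilon$. This proves (b). ∎

By (1), (2) and (3), the total weight in cell $i$ is $r_i^*+O(\sqrt{g_k})$. So there is a constant $\bar g\in(0,1]$ such that, whenever $g_k\le\bar g$,
$$\text{each cell has weight}\gtrsim1\text{ and contains a point of }S_k\text{ with }\varrho^2\lesssim g_k .\tag{6}$$
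Suppose $g_b\le\bar g$. The *round* beginning at $b$ ends at the first time $l$ by which some cell has lost all its points of $S_b$. On $[b,l-1]$, one point persists in every cell.

**LEMMA 4.** *Suppose that consecutive rounds of a regular run begin with $g_b\le G$, and that $\delta_j\ge\varepsilon$ at all their steps, where $0<\varepsilon\le1$. Then their number is $O(\log(2+G/\varepsilon))$. Each of them, including an unfinished last round, has length $O(\log^d(2/\varepsilon))$.*

*Proof.* The bound on the length is Lemma 3(a). For a round $[b,l]$, Lemma 2 applies by (4). At time $l$ some cell contains only new points, so (6) gives
$$\varepsilon+g_l\lesssim\min_{b\le j<l}\eta_j\lesssim h_l-h_b=g_b-g_l .$$
Thus each round multiplies $\varepsilon+g$ by at most a fixed factor less than 1. ∎

*Proof of Theorem 1.* Since $\delta_k\ge g_k$, Lemma 3(b) shows that $g_k\le\bar g$ after $O(1)$ steps. Lemma 4 then gives the upper bound.

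For the lower bound, note that two points of $S_k$ share a cell, because $n+1>m$. If both have been present from the start, Lemma 1(c) gives $\eta_k\ge c_0(S_0)>0$. Otherwise (4) gives $\eta_k\ge\theta\eta_j$ for some $j<k$, with a fixed $\theta\in(0,1)$. Induction gives $\eta_k\ge c_0\theta^k$. ∎

## 4. Linear Convergence for Deficiency One

**THEOREM 2.** *Under the assumptions of Section 2 with $d=1$, every regular run satisfies $N(\varepsilon)\le C\log(1/\varepsilon)$ for $0<\varepsilon\le\frac12$. The constant $C$ depends only on the problem.*

*Proof.* We show that if $\gamma$ is small and $\delta_{k_0}\le\gamma$, then $\delta_k\le\gamma^{3/2}$ within $O(\log(1/\gamma))$ further steps. This suffices. Theorem 1 reaches a fixed small $\gamma$ in $O(1)$ steps, and the costs for $\gamma,\gamma^{3/2},\gamma^{9/4},\dots$ form a geometric series.

Consider the times from $k_0$ until just before $\delta_k\le\gamma^{3/2}$ first holds. At these times $g_k\le\gamma$. By (6), one cell contains a *pair* of reference points and every other cell contains one.

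Call a point *old* if it has been present since $k_0$. Our times split into at most $n+2$ intervals on which the set of old points is constant. It is enough to bound the length of one such interval $I$. By Lemma 4, it contains $O(\log(1/\gamma))$ rounds.

If two old points share a cell, then every step in $I$ removes the sole point of another cell. Every round is then a single step, and we are done.

Otherwise, let $R$ be the largest value of $\varrho$ at an old point, with $R=0$ if there is none. Let $C_1$ be a large constant. Lemma 1(c) gives $\delta_k\gtrsim R^2$ on $I$. So the part of $I$ where $g_k\le C_1R^2$ contains $O(1)$ rounds, and it has length $O(\log(1/\gamma))$. (It is empty if $R=0$.) It remains to treat the initial part $I'$, where $g_k>C_1R^2$.

**4.1. The gap cannot jump.** We claim that
$$\eta_{k+1}\lesssim\eta_k\qquad(k,k+1\in I').\tag{7}$$
We may assume that $\eta=\eta_k$ is below a small fixed threshold. All points of $S_{k+1}$ have $\varrho^2\lesssim\eta$.

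Let $u,u'$ be the pair in $S_{k+1}$, lying in cell $i$, and put $D=|u-u'|$. The younger of the two is not old, so Lemma 1(d) gives
$$\max(\gamma^{3/2},C_1R^2)\lesssim D^2\lesssim\eta .$$
By (6), both points have $\varrho^2\lesssim\gamma+D^2$.

Let $e$ be a unit vector spanning $\mathcal U$. For $w\in\{u,u'\}$, we estimate the distance from $\nabla\sigma(w)$ to $\mathbb RB_ie$.

If $w$ is old, this distance is $O(R)=O(D/\sqrt{C_1})$.

Otherwise $w=v_j$ with $j\ge k_0$. By (6) and Lemma 1(d), $\eta_j\lesssim\gamma+\varrho(w)^2\lesssim\gamma+D^2$. In particular, $\delta_j=\eta_j$. Lemma 1(a) gives $\lambda_j-\lambda^*=\xi e+O(\delta_j)$ with $\xi=O(\sqrt{\delta_j})$. Since $\nabla s_j(w)=0$ and $\varrho(w)\lesssim\sqrt{\delta_j}$,
$$\nabla\sigma(w)=-\xi B_ie+O(\delta_j).$$
The distance is therefore $O(\gamma+D^2)=O((\gamma^{1/4}+\sqrt\eta)D)$.

Now $\nabla\sigma(u)-\nabla\sigma(u')=\mathcal H_i(u-u')+o(D)$ as $\eta\to0$. By taking $C_1$ large and $\gamma,\eta$ small, we make the unit vector $(u-u')/D$ as close as we wish to $\mathbb R\mathcal H_i^{-1}B_ie$. This forces $B_ie\ne0$. Since $\mathcal H_i$ is positive definite, it also gives $|B_ie\cdot(u-u')|\gtrsim D$. Hence
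$$|(a(u)-a(u'))\cdot e|\gtrsim D .\tag{8}$$

Put $x=\lambda_{k+1}-\lambda^*$. On $S_{k+1}$, which meets every cell, we have $a\cdot x=g_{k+1}-\sigma=O(\eta)$. Therefore $x=\xi' e+O(\eta+\sqrt\eta\,|x|)$ for some real $\xi'$. Also,
$$(a(u)-a(u'))\cdot x=\sigma(u')-\sigma(u)=O(\sqrt\eta\,D).$$
By (8), $|x|\lesssim\sqrt\eta+\sqrt\eta\,|x|$, and so $|x|\lesssim\sqrt\eta$. It follows that $s_{k+1}=\sigma+O(\eta+\sqrt\eta\,\varrho)\ge-C\eta$. This proves (7).

**4.2. The gap decays within a round.** Let $[b,l]\subset I'$ be a round, possibly unfinished. We claim that
$$\eta_l\lesssim2^{-(l-b)}\eta_b .\tag{9}$$
By (7), we may assume $l-b\ge3$.

A set $K$ of $n$ points, one in each cell, persists on $[b,l-1]$. Let $\psi(u)=y\cdot(1,a(u))$ vanish on $K$, where $|y|=1$ and $y\cdot(1,0)>0$. For $b\le k\le l-2$, equation (1) gives $\psi_k:=\psi(v_k)>0$, and
$$s_{k+1}=s_k+(\delta_k/\psi_k)\psi .$$
Evaluating at $v_{k+1}$ yields
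$$\frac{\delta_{k+1}}{\delta_k}+\frac{\psi_{k+1}}{\psi_k}\le1\qquad(b\le k\le l-3).\tag{10}$$
At each of these steps $\delta_k$ decreases, and $\delta_k\psi_k$ is divided by at least 4.

In the same range, $\psi_k\asymp\sqrt{\eta_k}$. The upper bound follows from Lemma 1(c), because $\psi$ vanishes at a point of $S_k$ in the cell of $v_k$. The lower bound follows from Lemma 1(a):
$$\delta_k/\psi_k=|(h_{k+1}-h_k,\lambda_{k+1}-\lambda_k)|\lesssim\sqrt{\kappa_k\delta_k}.$$
By Lemma 3(b), only $O(1)$ of these indices have $\delta_k\ge1$. Hence $\eta_{l-3}^{3/2}\lesssim4^{-(l-b)}\eta_b^{3/2}$, and three applications of (7) give (9).

Multiplying (9) over the rounds of $I'$ gives
$$\gamma^{3/2}\le C^{O(\log(1/\gamma))}\,2^{-|I'|}.$$
Thus $|I'|=O(\log(1/\gamma))$. ∎

## 5. Failure of Linear Convergence

For $x\in\mathcal U$, define
$$Q_i(x)=\tfrac12B_ix\cdot\mathcal H_i^{-1}B_ix .$$
The local maximum of $|E(\lambda^*+x,\cdot)|$ near $t_i^*$ is $h^*+Q_i(x)+o(|x|^2)$. We call $u_1^*$ *dominant* if, for every nonzero $x\in\mathcal U$, we have $Q_1(x)>0$ and $Q_1(x)>Q_i(x)$ for all $i\ge2$.

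**THEOREM 3.** *In addition to the assumptions of Section 2, suppose that $d=2$, that the data are $C^3$, and that $u_1^*$ is dominant. Then there is a regular run, with a unique entering point at every step, for which $N(\varepsilon)\gtrsim\log^2(1/\varepsilon)$ for all small $\varepsilon$.*

We give two examples before the proof.

**Example 1.** Approximate $\mathrm i(1+z)$ on the unit circle by $\lambda_1+\lambda_2z$ with real coefficients. Here
$$\|E(\lambda,\cdot)\|=\sqrt{1+\lambda_1^2}+\sqrt{1+\lambda_2^2}.$$
The unique best approximation is 0, and its error has modulus $2|\cos\pi t|$. There is one extreme point, and $a$ vanishes there. Thus $d=2$ and $Q_1(x)=|x|^2/2$, so Theorem 3 applies.

**Example 2.** The theorem also applies to the approximation of a suitable polynomial $f$ on a suitable smooth Jordan domain by *complex* linear polynomials.

Let $z_1=1,z_2,z_3$ be the cube roots of unity. Choose a polynomial $f_0$ with $f_0(z_i)=z_i^2$, $f_0'(z_i)\ne0$, and $f_0'(1)=(1+\mathrm i)/4$. Join the $z_i$ by a Y-shaped tree whose legs arrive in the directions of steepest increase of $|f_0|$. On the tree, choose a continuous function $F$ that equals $f_0$ near the tips and has modulus less than 1 except at the tips.

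By Mergelyan's theorem, every continuous function on this tree is a uniform limit of polynomials. Let $G$ be a polynomial close to $(F-f_0)/(z^3-1)^2$, and put $f=f_0+(z^3-1)^2G$. Then $|f|<1$ on the tree except at the tips.

Draw a smooth Jordan curve closely around the tree, lying in $\{|f|<1\}$ except at the $z_i$, where it touches $\{|f|=1\}$. By choosing its curvature at $z_i$, we can give $k_i=-|f|''(z_i)$ any positive value. Here and below, primes on $|f|$ denote arclength derivatives.

For every linear $p$ we have $\sum\bar z_i^{\,2}p(z_i)=0$. Consequently positivity holds with $r_i^*=1/3$, the best approximation is 0, and $d=5-3=2$. Uniqueness is classical. The space $\mathcal U$ consists of the polynomials $p=w-\bar wz$, where $w=w_1+\mathrm iw_2$. Expanding $\sigma=1-|f|\cos(\alpha-\arg f)$ gives
$$2Q_i=\big(2\operatorname{Im}(wz_i)\big)^2+J_i^2/k_i,$$
where $J_i$ is the arclength derivative of $\operatorname{Re}(pe^{-\mathrm i\arg f})$ at $z_i$. The form $J_i$ does not depend on $k_i$.

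At $z_1$ the unit tangent is $\pm e^{\mathrm i\pi/4}$, and $J_1^2=w_1^2/2$. With $k_1=1/16$ we obtain
$$2Q_1=8w_1^2+4w_2^2,\qquad 2Q_i\le6w_1^2+2w_2^2+J_i^2/k_i\quad(i=2,3).$$
So $u_1^*$ is dominant when $k_2$ and $k_3$ are large.

We now prove Theorem 3.

**5.1. Reduction to triangles.** We use references consisting of $u_2^*,\dots,u_m^*$ and three points near $u_1^*$.

The functions $y\cdot(1,a(u))$ that vanish at $u_2^*,\dots,u_m^*$ form a three-dimensional space. It is spanned by $a\cdot x^1$ and $a\cdot x^2$, where $x^1,x^2$ is a basis of $\mathcal U$, together with a function $\psi=1+a\cdot x^0$ satisfying $\psi(u_1^*)=1/r_1^*$. Since $Q_1$ is positive definite,
$$P=(a\cdot x^1,\;a\cdot x^2)/\psi$$
is a system of $C^3$ coordinates centered at $u_1^*$. Choose the basis so that
$$W:=\sigma/\psi=|P|^2+O(|P|^3).$$

Any small triangle with 0 in its interior gives a reference with positive weights. The weights of its vertices are the barycentric coordinates of 0 divided by $\psi$, and the remaining weights are close to the $r_i^*$. Near $u_1^*$ the slack is $\psi(W-\Lambda)$, where $\Lambda(P)=2X\cdot P+g$ interpolates $W$ at the vertices.

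For every small affine $\Lambda$, this slack has a unique local minimum point near 0. It depends continuously on $\Lambda$ and satisfies
$$\Phi(\Lambda)=X+O(|X|^2+|g|).\tag{11}$$
If $g>0$, it is also the unique global minimum point. To see this, write the slack as $\sigma-g\psi+a\cdot x$ with $x\in\mathcal U$. It is positive away from the extreme points. Up to errors $o(g+|x|^2)$, its local minima are $-g/r_1^*-Q_1(x)$ near $u_1^*$ and $-Q_i(x)$ near $u_i^*$, $i\ge2$. Dominance gives the claim.

Thus the entering point is approximately the circumcenter of the triangle. A flat triangle throws it far away. The distant vertex then returns by repeated halving, while the other two stay fixed. We arrange for every return to end in another flat triangle.

**5.2. The equations of the run.** For $j\ge j_0$, put
$$\rho_j=\tfrac34\,2^{-j},\qquad n_j=\lfloor j/2\rfloor,\qquad A_j^0=((-\tfrac12)^j,0),\qquad Y_{j,i}=(-1)^j\rho_j\cot\frac{\pi}{2^{i+1}}.$$
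Then $Y_{j,0}=0$. For $i\ge1$, we have $|Y_{j,i}|\asymp2^i\rho_j$ and $(Y_{j,i}^2-\rho_j^2)/(2Y_{j,i})=Y_{j,i-1}$. In particular, $|Y_{j,n_j}|\asymp\rho_j^{1/2}$.

We seek points $A_j=(p_j,q_j)$ and numbers $y_{j,i}$ in the set
$$|A_j-A_j^0|\le M\rho_j^{3/2},\qquad |y_{j,0}|\le M\rho_j^{3/2},\qquad \tfrac12\le \frac{y_{j,i}}{Y_{j,i}}\le2\quad(1\le i\le n_j).\tag{12}$$
The constant $M$ is chosen below, and $j_0$ is then taken large. The $O$-terms may depend on $M$.

Let $\zeta_j(P)$ be the signed vertical height of $P$ above the line $A_jA_{j+1}$. The affine functions interpolating $W$ at $A_j$ and $A_{j+1}$ are
$$\Lambda_{j,y}=\Lambda_{j,0}+2y\zeta_j,$$
where $\Lambda_{j,0}$ depends only on the first coordinate. Writing $\rho=\rho_j$, we have
$$\zeta_j(p,q)=q+O(\rho^{1/2}|p|+\rho^{3/2}),$$
$$\Lambda_{j,0}(p,q)=(p_j+p_{j+1})p-p_jp_{j+1}+O(\rho^2|p|+\rho^3).$$
For $|y|\lesssim\rho^{1/2}$, it follows from (11) that
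$$C_j(y):=\Phi(\Lambda_{j,y})=\Big(\frac{p_j+p_{j+1}}2,\;y\Big)+O(\rho^2+\rho^{1/2}|y|).$$
If also $|y|\ge\rho/2$, the member of the family that interpolates $W$ at $C_j(y)$ has parameter
$$G_j(y):=\frac{(W-\Lambda_{j,0})(C_j(y))}{2\zeta_j(C_j(y))}=\frac{y^2-\rho^2}{2y}+O(\rho^{1/2}|y|).$$

Put $\bar y_j=y_{j,n_j}$. We require
$$G_j(y_{j,i})=y_{j,i-1}\ \ (1\le i\le n_j),\qquad C_j(y_{j,0})=A_{j+2},\qquad \Lambda_{j+1,\bar y_{j+1}}(A_j)=W(A_j).\tag{13}$$
On the set (12),
$$\zeta_{j+1}(A_j)=q_j+q_{j+1}-2q_{j+2}+O(\rho^2),\qquad (W-\Lambda_{j+1,0})(A_j)=2\rho^2+O(\rho^{5/2}).$$
So (13) can be rewritten as
$$\begin{aligned}
A_j+A_{j+1}-2A_{j+2}&=e_j:=(0,\rho_j^2/\bar y_{j+1})+O(\rho_j^2),\\
y_{j,0}&=q_{j+2}+O(\rho_j^2),\\
\frac{y_{j,i}^2-\rho_j^2}{2y_{j,i}}&=y_{j,i-1}+O(2^i\rho_j^{3/2}).
\end{aligned}\tag{14}$$
Each remainder is a continuous function of finitely many unknowns.

**5.3. Solving the equations.** Given a point of (12), evaluate there $e_j$, the right side of the second equation, and the remainders in the third. Then solve (14) for new unknowns as follows.

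For the first equation, take
$$A_j=A_j^0+\sum_{i\ge0}\frac{1-(-2)^{i+1}}3\,e_{j+i}.$$
Once $j_0$ is large, $|e_j|\le C_0\rho_j^{3/2}$ with $C_0$ independent of $M$. The coefficients are at most $2^i$ in modulus, so the sum is at most $4C_0\rho_j^{3/2}$. Choose $M=4C_0$.

The new $y_{j,0}$ satisfies its bound because $|q_{j+2}|\le M\rho_j^{3/2}/8$.

Solve the third equation recursively, using the inverse branch $z\mapsto z+(-1)^j\sqrt{z^2+\rho_j^2}$. This branch has Lipschitz constant 2. Therefore
$$|y_{j,i}-Y_{j,i}|=O((i+1)2^i\rho_j^{3/2})=O(j\rho_j^{1/2})\,|Y_{j,i}|\qquad(1\le i\le n_j).\tag{15}$$

We have defined a map of the set (12) into itself. In the product topology, the map is continuous and the set is compact and convex. By the Schauder–Tychonoff theorem there is a fixed point, and it solves (13).

**5.4. Verification.** Let $T_{j,i}$ be the triangle with vertices $A_j$, $A_{j+1}$, $C_j(y_{j,i})$. We first show that it has 0 in its interior.

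By (15), the second component of $e_j$ has sign $(-1)^{j+1}$ and size $\asymp\rho_j^{3/2}$. Consecutive sizes have ratio at most $\frac12+o(1)$. Telescoping (14) shows that $q_j+2q_{j+1}$ is the sum of these components from index $j$ onward, so it has the same sign and order of size.

The segment $A_jA_{j+1}$ crosses the vertical axis at height $(q_j+2q_{j+1})/3+O(\rho_j^2)$. Hence
$$(-1)^j\zeta_j(0)\asymp\rho_j^{3/2}.$$
Consecutive segments cross the axis on opposite sides of 0. So 0 is interior to $T_{j,0}=A_jA_{j+1}A_{j+2}$.

For $i\ge1$, the barycentric coordinate of 0 at the third vertex is $\zeta_j(0)/\zeta_j(C_j(y_{j,i}))$. This is positive and $O(\rho_j^{1/2})$. The first coordinate of that vertex is $O(\rho_j)$, so the other two barycentric coordinates are $\frac13+o(1)$ and $\frac23+o(1)$.

Now consider the sequence
$$\dots,\;T_{j,n_j},\;\dots,\;T_{j,1},\;T_{j,0},\;T_{j+1,n_{j+1}},\;\dots$$
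By (13), each triangle arises from its predecessor by inserting the entering point and deleting one vertex. All weights are positive, so this is a regular run.

By Lemma 1(c), $\delta\gtrsim4^{-j}$ at each of the $n_j+1$ triangles $T_{j,i}$. Summing $n_j+1$ over $j_0\le j\le c\log(1/\varepsilon)$, for a small constant $c>0$, proves Theorem 3. ∎

## 6. Sharpness of the Exponent

**THEOREM 4.** *For every $d\ge2$ there is a problem of deficiency $d$, with $n=2d+1$ and real-valued $C^\infty$ data, that satisfies the assumptions of Section 2 and has a regular run with*
$$N(\varepsilon)\asymp\log^{d+1}(1/\varepsilon)\qquad(\varepsilon\to0).$$
*The entering point is unique at every step of this run.*

The upper bound is Theorem 1. For the lower bound we build $d$ nested bisections, in which progress at one level restarts the next. Two further extreme points restart the whole system at successively smaller scales.

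**6.1. The problem.** Take $d+2$ disjoint arcs of the circle, labeled $1,\dots,d,p,q$. The first $d$ are called *levels*. Fix constants
$$0.9<\mu_1<\dots<\mu_d=1,\qquad \mu_p=\tfrac1{20},\qquad \mu_q=\tfrac1{16}.$$
Fix also positive numbers $\omega_i$, one for each arc, with sum 1 and with $3\mu_p\omega_p=2\mu_q\omega_q$. The parameter is $\lambda=(x,\beta)$, where $x\in\mathbb R^d$ and $\beta$ lies in the hyperplane $\sum\omega_i\beta_i=0$ of $\mathbb R^{d+2}$.

Let $b$ be a smooth function with $0\le b\le1$, supported in $[0.8,1.2]$ and equal to 1 on $[0.9,1.1]$. Put
$$p_J=3(-\tfrac14)^J,\qquad q_J=-2(-\tfrac14)^J,\qquad \nu^J=(-1)^J\big(2^{-lJ^3}\big)_{l=1}^d,$$
$$\gamma(t)=\chi\sum_{j\ge1\text{ odd}}2^{-j^2}\big(b(2^jt)-b(-2^jt)\big),\qquad \nu(t)=\sum_{J\ge J_0}b(t/p_J)\,\nu^J .$$
Both functions are $C^\infty$ and vanish to infinite order at 0. We first choose $\chi>0$ small and then $J_0$ large, so that in particular $\|\nu\|_{C^2}\le\chi$. Until the final count, implied constants are independent of $\chi$ and $J$.

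On each arc use a coordinate $t\in[-1,1]$. With $x_{d+1}=0$, define the error by
$$\begin{aligned}
E_l&=10+\beta_l+\mu_l\big(2tx_l-t^2+2\gamma(t)x_{l+1}\big)\qquad(1\le l\le d),\\
E_p&=10+\beta_p+\mu_p(2tx_d-t^2)-2\nu(t)\cdot x/\omega_p,\\
E_q&=10+\beta_q+\mu_q(2tx_d-t^2).
\end{aligned}$$
Choose $t$ to be a smooth, strictly increasing function of position along the arc, with nonzero derivative at $t=0$ and all derivatives zero at the ends. Between consecutive arcs, join the end values by a convex combination with a fixed smooth cutoff. Then subtract a fixed smooth function that has values in $(0,1]$ inside the gap and is flat at its ends.

This defines a smooth function $E$, affine in $\lambda$, whose maximum is attained only on the arcs.

The function $f=E(0,\cdot)$ is positive. It attains its maximum 10 exactly at the $d+2$ centers $t=0$, with negative second derivative. Positivity holds with weights $\omega_i$. If $\|E(\lambda,\cdot)\|\le10$, the values at the centers force $\beta=0$, and the derivatives there force $x=0$. All the assumptions therefore hold, with deficiency $d$.

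**6.2. Standard references.** All our reference points have $\alpha=0$, and every reference contains the center of every level. The run is divided into *stages* $J\ge J_0$. We describe an even stage. An odd stage is its mirror image under $(t,x)\mapsto(-t,-x)$.

By (1), arc $i$ has total weight $\omega_i$. In stage $J$, only $p_J,p_{J+1}$ and $q_J,q_{J+1}$ are used on arcs $p$ and $q$. Let $\theta_p$ and $\theta_q$ be the fractions of the weights of these arcs carried by $p_{J+1}$ and $q_{J+1}$.

On level $l$, define the *moment* $w_l=\mu_l\sum r(t)t$, and write $\mu_l\sum r(t)\gamma(t)=\tau_lw_l$. The remaining equations in (1) are
$$w_l+\tau_{l-1}w_{l-1}+\mathbf 1_{l=d}\,Z(\theta_q-\theta_p)=(1-\theta_p)\nu_l^J+\theta_p\nu_l^{J+1},\tag{16}$$
where $w_0=0$ and $Z=\frac52\mu_q\omega_q4^{-J}$.

A *standard reference* consists of the centers of the levels, $p_J$, $q_J$, and one point
$$t_l=\pm2^{-j_l}(1+O(\chi)),\qquad 0\le j_l\le2J,$$
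on each level. The sign of $t_l$ is that of $w_l$, and $|t_d|=2^{-j_d}$ exactly. We call $j_l$ the *depth* of the level.

The number $\tau_l=\gamma(t_l)/t_l$ vanishes at even depth. At odd depth,
$$2^{-J^3}<\chi2^{-4J^2}\le\tau_l=O(\chi t_l^2).$$
Call a level $l<d$ *loaded* if $w_l>0$ and its depth is odd. We have $w_1=\nu_1^J$ and $w_{l+1}=\nu_{l+1}^J-\tau_lw_l$. Induction gives the sign rule
$$w_{l+1}<0\ \text{ if level }l\text{ is loaded},\qquad w_{l+1}\ge\nu_{l+1}^J\ \text{ otherwise}.\tag{17}$$
Here and below, all moments are $O(2^{-J^3})$, so the centers keep positive weight.

Equating the errors at 0 and $t_l$ gives
$$x_l=t_l/2-\tau_lx_{l+1}.\tag{18}$$
In a standard reference these equations determine $x$, after which $h$ and $\beta$ are determined. The reference is thus nonsingular. Moreover, $|x_l|\le1$ and $x_l=(t_l/2)(1+O(\chi|t_l|))$.

The error is then strictly concave in $t$ on each arc, and $\gamma$ is constant near $x_l$. The maximum on level $l$ is therefore at $t=x_l$. The maxima on level $l$, arc $p$, and arc $q$ exceed $h$ by
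$$\mu_lx_l^2(1+O(\chi)),\qquad \mu_p(x_d-p_J)^2(1+O(\chi)),\qquad \mu_q(x_d-q_J)^2,\tag{19}$$
respectively. Always $h\ge9$, since $f\ge9$ on the arcs. So $E>0$ whenever all $|x_l|\le1$, and maximizing $|E|$ is then the same as maximizing $E$.

**6.3. Resets.** Suppose that a reference contains only the center on level $l$, and that
$$|x_l|\gtrsim1/\chi,\qquad |x_{l+1}|\le1,\qquad x_i=O(\chi|x_l|)\quad(i\ne l).\tag{20}$$
On level $l$, the function $E-h$ is monotone and lies within 2 of $2\mu_ltx_l$. On the other arcs, $|E-h|\le(\frac14+O(\chi))|x_l|$. Allowing for the gaps, we get $\max E+\min E\ge2h-5>0$.

The unique entering point is therefore the endpoint $t=\operatorname{sign}x_l$ of level $l$. We say that the level is *reset* to depth 0.

**6.4. Moves.** Consider a standard reference whose least depth $j$ is below $2J$. Put $X=2^{-j-1}\ge4^{-J}$, so that $|x_d|\le X$. By (19), the excesses on arcs $p$ and $q$ are at most $(0.8+O(\chi))X^2$. A level of depth $j$ has excess greater than $0.9X^2$. Hence the entering point is $t'=x_i$ on the highest-numbered level $i$ of depth $j$.

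This point has depth $j+1$. The relative errors $O(\chi2^{-j})$ in successive halvings are summable, so the tolerance in the definition of depth is preserved.

The exchange transfers the moment $w_i$ from $t_i$ to $t'$. During the transfer, $\tau_i$ varies affinely from its old value $\tau$ to its new value $\tau'$. If $i=d$ or $w_i<0$, the induction proving (17) shows that no moment changes sign. Then $t_i$ leaves.

Otherwise, completing the transfer would change the sign of $w_{i+1}$. If level $i+1$ is loaded, then $w_{i+2}=\nu_{i+2}^J-\tau_{i+1}w_{i+1}$ changes sign strictly earlier. The same induction shows that no other moment vanishes.

When $w_l$ reaches zero, where $l=i+1$ or $i+2$, the point $t_l$ leaves. Equation (18), applied to both $t_i$ and $t'$, gives
$$(\tau'-\tau)x_{i+1}=(t'-t_i)/2 .\tag{21}$$
Exactly one of $\tau,\tau'$ is nonzero. Thus $|x_i|\le1$ and $|x_{i+1}|\gtrsim1/\chi$. By (17), $x_{i+1}$ has the sign opposite to $t_{i+1}$. If $l=i+2$, then (18) on level $i+1$ gives $|x_{i+2}|\gtrsim|x_{i+1}|/\chi$, with the sign opposite to $t_{i+2}$. The remaining coordinates are at most 1 in modulus.

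In either case (20) holds, and level $l$ is reset with the opposite sign. Since $w_l$ depends only on the lower levels, the next exchange continues the transfer in the same direction. After at most two resets, $t_i$ leaves and the reference is standard again.

We call this group of exchanges a *move* of level $i$. It increases $j_i$ by one. If $i<d$ and $w_i>0$, it resets level $i+1$ and possibly level $i+2$. It changes no other level. Each move increases $(j_1,\dots,j_d)$ lexicographically, so all depths eventually equal $2J$.

**6.5. Passing to the next stage.** At that time all $\tau_l$ vanish, all moments are positive, and $x_d=\frac124^{-J}=q_{J+1}$. We list excesses in units of $16^{-J}$, omitting terms $O(\chi)$.

*First,* the excess is at most $1/4$ on the levels, $5/16$ on arc $p$, and $25/64$ on arc $q$. So $q_{J+1}$ enters. By (16), $t_d$ leaves when $\theta_q=\nu_d^J/Z$.

*Second,* we now have $x_d=(q_J+q_{J+1})/2=p_{J+1}$. The excess is $9/16$ on level $d$, at most $1/4$ on the other levels, $45/64$ on arc $p$, and $25/256$ on arc $q$. Since $\nu$ is constant near $p_{J+1}$, exactly that point enters.

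As $\theta_p$ goes from 0 to 1, equation (16) moves $\theta_q$ affinely from $\nu_d^J/Z$ to $1-|\nu_d^{J+1}|/Z$. It stays in $(0,1)$. Meanwhile $w_1,\dots,w_{d-1}$ change sign at distinct values of $\theta_p$, because the ratios $|\nu_l^{J+1}/\nu_l^J|$ are distinct.

When $w_l$ vanishes, $t_l$ leaves, and the two points on arc $p$ give
$$2(\nu^{J+1}-\nu^J)\cdot x=\omega_p\mu_p(p_{J+1}-p_J)^2 .$$
All coordinates except $x_l$ are at most 1 in modulus, so $-x_l\gtrsim2^{J^3}16^{-J}$. Thus (20) holds, level $l$ is reset to $t_l=-1$, and the transfer continues. At $\theta_p=1$, the point $p_J$ leaves.

*Third,* all levels below $d$ now have depth 0, and $x_d=p_{J+1}$ is small. So the point $-\frac12$ enters on level $d-1$. During this transfer, (16) reads
$$Z(\theta_q-1)=\nu_d^{J+1}-\tau_{d-1}\nu_{d-1}^{J+1}.$$
The right side reaches zero before the transfer is complete, and $q_J$ leaves. By (21), $x_d$ is then positive and (20) holds with $l=d$. Level $d$ is reset to $t_d=1$, and the transfer finishes.

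We have reached a standard reference of stage $J+1$, with depth 1 on level $d-1$ and depth 0 elsewhere. Start the run at the corresponding reference of stage $J_0$. In every exchange, the entering point is unique and exactly one weight reaches zero. The run is therefore regular.

**6.6. The count.** Consider any period within a stage in which level $l$ has the sign $(-1)^J$, is not reset, and goes from depth at most 1 to depth $j$. Let $M_l(j)$ be the least number of moves in such a period. Clearly $M_d(j)\ge j-1$.

Let $l<d$. Each time level $l$ arrives at an even depth $i$ with $2\le i<j$, level $l+1$ is reset with the sign $(-1)^J$. Level $l$ cannot move again until level $l+1$ has passed depth $i$. In the meantime level $l+1$ is not reset, because that would require a move or a reset of level $l$. Hence
$$M_l(j)\ge\sum_{\substack{2\le i<j\\ i\text{ even}}}M_{l+1}(i).$$
It follows that $M_1(2J)\gtrsim J^d$ for large $J$.

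Level 1 goes from depth at most 1 to depth $2J$ in stage $J$, so this stage contains $\gtrsim J^d$ exchanges. Its references all contain $p_J$ or $p_{J+1}$, and Lemma 1(c) gives $\delta_k\gtrsim16^{-J}$ throughout. Summing over $J_0\le J\le c\log(1/\varepsilon)$ proves Theorem 4. ∎

## 7. Comparison with Earlier Work

Convergence of a subsequence of a regular run is due to Tang [9], who points to a closely related argument of Laurent and Carasso [5]. Fischer and Modersitzki [1] gave another proof. These results, together with quadratic convergence in the nondegenerate case, are the guarantees for the algorithm; see the recent account by Hübner and Rubin [3]. They give no rate when $d\ge1$. Real problems with too few extreme points were discussed earlier by Osborne and Watson [7].

The closest rate theorem we know is that of Flinth, de Gournay and Weiss [2]. They prove eventual linear convergence of an exchange method when there are finitely many strictly concave contact points. Their method retains all previous points, adds every violated local maximum, and has a strongly convex dual objective. Tang's algorithm has a linear objective and keeps only $n+1$ points. Theorems 3 and 4 show that the corresponding statement is false for it.

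Several ingredients have precedents. Lemma 1(a) is a quadratic growth estimate of the kind proved by Newman and Shapiro [6], and Taylor estimates like Lemma 1(c),(d) appear in [2]. Organizing a convergence proof around the points that remain in the reference is in the spirit of [5]. Inequality (10) is the one used by Radzik [8] for Newton's method in fractional optimization. The nested restarts of Section 6 follow the general idea of Klee and Minty [4], although here the dimension and the problem are fixed and only the accuracy varies.

## 8. Conclusion

Under the assumptions of Section 2, the worst-case number of exchanges in a regular run has order $\log(1/\varepsilon)$ for deficiency one, and order $\log^{d+1}(1/\varepsilon)$ for each deficiency $d\ge2$. Tang's observation of linear convergence is thus a theorem for $d=1$, and it can fail for polynomial approximation when $d=2$.

Our slow runs begin at specially chosen references, and we make no claim that they are typical. We have not determined whether the full exponent $d+1$ can occur for polynomial approximation of analytic functions.
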